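\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\FIM}{\mathcal{I}_{\boldsymbol{\theta}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Near-Efficiency in Multiway Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of L\'opez, Prasadan, Llosa-Vite, Lehoucq and Dunlavy that shifted-Poisson regression estimates the factors of a rank-one tensor at the rate of the Cram\'er--Rao lower bound, up to logarithms. The proof rounds the estimator upward to a finite grid and applies the Poisson generating function. It needs no tensor spectral or nuclear norm, no random tensor theorem and no truncation of the counts. It also removes the size condition on the dimension $I$ and replaces $\log^2(I)$ by $\log(I)$. For larger ranks, the same argument and a classical count of sign patterns bound the error of the parameter tensor linearly in the rank.
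\end{abstract}

\section{Introduction}

Multiway count data are often modeled by independent Poisson variables whose rates form a tensor of low canonical polyadic (CP) rank \cite{KB}. The factors of this tensor are the quantities that a practitioner interprets, so it matters how accurately a single observed array determines them. The natural benchmark is the Cram\'er--Rao lower bound (CRLB).

L\'opez, Prasadan, Llosa-Vite, Lehoucq and Dunlavy \cite{LPLLD} carried out this comparison for rank-one tensors of order $N$ and side length $I$. Their main theorem \cite[Theorem 3]{LPLLD} states that the trace of the CRLB is $\mathcal{O}(I^{2-N})$ and that, for large enough $I$, a constrained likelihood estimator has mean squared error (MSE) $\mathcal{O}(I^{2-N}\log^2 I)$. Their proof linearizes the likelihood. This produces a random tensor, whose spectral norm must be bounded, and an error tensor, whose nuclear norm must be bounded.

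In this work we prove the theorem without linearizing. Two observations suffice. First, at any fixed candidate tensor, the Poisson generating function gives an exponential moment of the objective in closed form. Second, rounding the estimator \emph{upward} to a fine grid lowers the objective by at most one, however large the counts are. A sum over the grid and Jensen's inequality then bound the MSE. For the CRLB, we restrict the Fisher quadratic form to three subspaces and read off its rank and the eigenvalue bounds.

Subsection \ref{related} reviews earlier work. Section \ref{main} describes the model, states the results in simplified form and compares the two proofs. Sections \ref{fisher} and \ref{mse} prove the explicit Fisher information and MSE bounds, using two short lemmas from Section \ref{lemmas}. Section \ref{conclusion} concludes.

\subsection{Related Work}
\label{related}

The estimator and the theorem are due to L\'opez et al.\ \cite{LPLLD}, as is the plan of bounding the tensor error first and the factor error second. Their tensor bound adapts the analysis of binary tensors by Wang and Li \cite{WL}. Their Fisher information bound starts from a formula and a rank theorem of Llosa-Vite et al.\ \cite{LDLLP}.

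The method used here comes from density estimation. Summing square roots of likelihood ratios over a discrete model appears in the work of Barron and Cover \cite{BC} and Li and Barron \cite{LB}. Approximating candidates from above is the bracketing device used by Wong and Shen \cite{WS} and Zhang \cite{TZ}. The first idea has been applied to Poisson intensities \cite{KN}, to matrix factor models \cite{SJHG}, and to CP and Tucker models \cite{JGH,ZN}, for estimators defined on a discretized model. Our contribution is to observe that the two ideas apply directly to the shifted objective and continuous search space of \cite{LPLLD}, where they replace all of the tensor norm estimates.

More recently, Zhou and Zhu \cite{ZZ} proved sharp spectral norm bounds for Bernoulli and Poisson tensors by refining the Kahn--Szemer\'edi argument. These supply a sharper, but deeper, input for the linearization approach. For means at most one, they also attain the minimax Frobenius risk with no logarithm and with linear dependence on the rank. Their estimators, a ``light fit'' and, at rank one, an estimator built from marginal counts, differ from the one studied here.

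For larger ranks we count roundings with Warren's theorem \cite{Warren}, as has been done for the sign patterns of low-rank matrices \cite{SAJ} and tensors \cite{Mal}. Related covering numbers for tensors of low CP rank are given in \cite{ZK}.

\section{Main Results}
\label{main}

Throughout, $N,I\geq 2$. Tensors have order $N$ and size $I\times\cdots\times I$, and $t_{\bi}$ is the entry of $\T$ at $\bi=(i_1,\dots,i_N)$. We observe independent counts $x_{\bi}\sim\mathrm{Poisson}(m_{\bi})$ with unknown parameter tensor $\M$. The \emph{shifted-Poisson} objective of \cite{LPLLD} is
\[
\LL(\T)\coloneqq\sum_{\bi}\big[(x_{\bi}+1)\log(t_{\bi}+1)-(t_{\bi}+1)\big].
\]
Given a search space $S$ containing $\M$, we consider any estimator $\Mt$ that always satisfies
\begin{equation}
\label{est}
\Mt\in S\qquad\text{and}\qquad\LL(\Mt)\geq\LL(\M).
\end{equation}
Every maximizer of $\LL$ over $S$ qualifies. The sample space is countable, so no question of measurability arises.

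\subsection{Rank-one Case: Near-Efficient Factor Estimation}

For $0<\beta\leq\alpha$, the search space is the compact set
\[
S_1\coloneqq\big\{\bw^{(1)}\circ\cdots\circ\bw^{(N)}\ \big|\ \bw^{(1)},\dots,\bw^{(N)}\in[\beta,\alpha]^I\big\},
\]
where $\circ$ is the outer product. Write $\M=\bu^{(1)}\circ\cdots\circ\bu^{(N)}$ and $\Mt=\widetilde{\bu}^{(1)}\circ\cdots\circ\widetilde{\bu}^{(N)}$ with positive factors, and stack these factors into vectors $\btheta,\widetilde{\btheta}\in\mathbb{R}^{NI}$. We call a factorization \emph{balanced} if its $N$ factors have the same Euclidean norm. Each tensor in $S_1$ has exactly one positive balanced factorization.

The Fisher information matrix $\FIM$ is the covariance matrix of the gradient, with respect to $\btheta$, of the Poisson log-likelihood $\sum_{\bi}(x_{\bi}\log m_{\bi}-m_{\bi})$. Its pseudo-inverse $\FIM^{\dagger}$ is the CRLB. Following \cite{LPLLD}, an estimator is \emph{near-efficient} if its MSE agrees with $\tr(\FIM^{\dagger})$ up to constants and logarithms. In the next statement, the implied constants depend only on $N$, $\alpha$ and $\beta$.

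\begin{theorem}[Rank-one factor estimation]
\label{mainthm}
Let $\M\in S_1$. If $\btheta$ has entries in $[\beta,\alpha]$, or is balanced, then
\[
\tr\big(\FIM^{\dagger}\big)=\Theta\left(\frac{1}{I^{N-2}}\right).
\]
If $\Mt$ maximizes $\LL$ over $S_1$ and both $\btheta$ and $\widetilde{\btheta}$ are balanced, then for every $I\geq2$
\[
\EX\big\|\widetilde{\btheta}-\btheta\big\|_2^2=\mathcal{O}\left(\frac{\log(I)}{I^{N-2}}\right).
\]
\end{theorem}

This contains \cite[Theorem 3]{LPLLD}. The first assertion is proved in Section \ref{fisher}, and the second is Corollary \ref{explicit} in Section \ref{mse}. Both come with explicit constants.

\subsection{Larger Rank Case: Parametric Inference}

The argument extends to any rank, although the extension plays no part in the proof of Theorem \ref{mainthm}. For $0<\tilde\beta\leq\tilde\alpha$, let $S_R$ consist of the tensors with entries in $[\tilde\beta,\tilde\alpha]$ that are sums of $R$ outer products of real vectors. The factors are not required to be bounded or nonnegative.

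\begin{theorem}[Rank-$R$ parametric inference]
\label{rankR}
Let $\M\in S_R$, let $\Mt$ satisfy \eqref{est} with $S=S_R$, and put $H\coloneqq NIR\log\big(22N(\tilde\alpha+1)I^{2N}\big)$. Then $\EX\|\Mt-\M\|_F^2\leq16(\tilde\alpha+1)H$. Moreover, for each $\delta>0$,
\[
\big\|\Mt-\M\big\|_F^2\leq16(\tilde\alpha+1)\big(H+\delta\log I\big)
\]
with probability at least $1-I^{-\delta}$.
\end{theorem}

Since $H\leq C(\tilde\alpha+1)N^2IR\log I$ for an absolute constant $C$, this implies \cite[Theorem 4]{LPLLD} and lowers its rate from $IR^2\log^2 I$ to $IR\log I$. Only a logarithm separates this rate from the minimax lower bound of order $IR$ in \cite[Theorem 5]{LPLLD}.

\subsection{Discussion}

The MSE proof in \cite{LPLLD} combines a second-order Taylor expansion, duality of the spectral and nuclear norms, a nuclear norm inequality, a Poisson tail bound, a cited theorem on the spectral norm of random tensors, and a conversion from tail bounds to expectations. The condition on the size of $I$ enters in the last step. Here Lemma \ref{moment} and one finite sum replace all six steps. We keep only the passage from tensor error to factor error, which Lemma \ref{factor} reproves in a single display.

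The Fisher information proof in \cite{LPLLD} cites a formula for $\FIM$, a theorem on its rank and a monotonicity theorem for pseudo-inverses, and then diagonalizes two comparison matrices. Section \ref{fisher} obtains the same constants from the definition and the Courant--Fischer principle.

Avoiding the nuclear norm has a further benefit. The proof of the nuclear norm inequality \cite[Theorem 10]{LPLLD} asserts that, in a minimal CP decomposition with unit-norm terms, each coefficient is bounded by the Frobenius norm of the tensor. That step fails for $\bv\circ\cdots\circ\bv-\bw\circ\cdots\circ\bw$ when $\bv$ and $\bw$ are distinct, nearby unit vectors. The proofs below show that the statistical conclusions hold independently of it.

\section{Fisher Information Bounds}
\label{fisher}

This section gives a direct proof of the bounds in \cite[Theorem 6]{LPLLD}.

\begin{theorem}
\label{trace}
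If $\btheta\in[\beta,\alpha]^{NI}$, then
\[
\frac{\beta N(I-1)}{(\alpha I)^{N-1}}\leq\tr\big(\FIM^{\dagger}\big)\leq\frac{\alpha\big(N(I-1)+1\big)}{(\beta I)^{N-1}}.
\]
\end{theorem}

Balancing a factorization replaces each factor norm by the geometric mean of the $N$ norms. If the entries start in $[\beta,\alpha]$, each factor is therefore multiplied by a number in $[\beta/\alpha,\alpha/\beta]$. Theorem \ref{trace} then applies to the balanced factors with the interval $[\beta^2/\alpha,\alpha^2/\beta]$. This gives the first assertion of Theorem \ref{mainthm} in both normalizations.

\begin{proof}[Proof of Theorem \ref{trace}]
Fix a direction $\bv=(\bv^{(1)},\dots,\bv^{(N)})\in\mathbb{R}^{NI}$ and put
\[
\lambda_n\coloneqq\sum_{j=1}^I u^{(n)}_j,\qquad
\Lambda\coloneqq\prod_{n=1}^N\lambda_n,\qquad
s_n\coloneqq\frac{1}{\lambda_n}\sum_{j=1}^I v^{(n)}_j.
\]
The derivative of the log-likelihood along $\bv$ is $\sum_{\bi}(x_{\bi}-m_{\bi})\sum_n v^{(n)}_{i_n}/u^{(n)}_{i_n}$. Taking its variance and expanding the square, with $m_{\bi}=\prod_n u^{(n)}_{i_n}$, gives
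\begin{equation}
\label{form}
\bv^{\top}\FIM\bv
=\sum_{\bi}m_{\bi}\Bigg(\sum_n\frac{v^{(n)}_{i_n}}{u^{(n)}_{i_n}}\Bigg)^2
=\sum_{n,j}\frac{\Lambda}{\lambda_nu^{(n)}_j}\big(v^{(n)}_j\big)^2+\Lambda\sum_{n\neq k}s_ns_k.
\end{equation}
Each coefficient $\Lambda/(\lambda_nu^{(n)}_j)$ lies between $d_-\coloneqq(\beta I)^{N-1}/\alpha$ and $d_+\coloneqq(\alpha I)^{N-1}/\beta$.

Let $\mu_1\geq\cdots\geq\mu_{NI}\geq0$ be the eigenvalues of $\FIM$, and let $p\coloneqq N(I-1)+1$. We apply the Courant--Fischer principle to three subspaces.
\begin{enumerate}
\item The vectors with $\bv^{(n)}=c_n\bu^{(n)}$ and $\sum_nc_n=0$ form a subspace of dimension $N-1$. The middle expression in \eqref{form} vanishes there, so $\mu_j=0$ for $j>p$.
\item The subspace $s_2=\cdots=s_N=0$ has dimension $p$. The last sum in \eqref{form} vanishes there, so $\mu_p\geq d_-$.
\item On the hyperplane $\sum_ns_n=0$, the last sum equals $-\sum_ns_n^2\leq0$, so $\mu_2\leq d_+$.
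\end{enumerate}
Hence $\tr(\FIM^{\dagger})=\sum_{j=1}^p\mu_j^{-1}$ lies between $(p-1)/d_+$ and $p/d_-$.
\end{proof}

\section{Mean Squared Error Bounds}
\label{mse}

We first bound the error over any search space that can be rounded upward into a finite set. The rank-one and rank-$R$ results then follow by counting.

\begin{theorem}
\label{rounding}
Let $S$ and $G$ be fixed sets of tensors with entries in $[0,a]$, with $G$ finite. Suppose that for each $\T\in S$ there is a $\T^+\in G$ such that
\begin{equation}
\label{up}
0\leq t^+_{\bi}-t_{\bi}\leq I^{-N}\qquad\text{for all }\bi.
\end{equation}
If $\M\in S$ and $\Mt$ satisfies \eqref{est}, then
\begin{equation}
\label{expbound}
\EX\exp\Bigg(\frac{\|\Mt-\M\|_F^2}{16(a+1)}\Bigg)\leq2|G|.
\end{equation}
In particular, by Jensen's inequality, $\EX\|\Mt-\M\|_F^2\leq16(a+1)\log(2|G|)$.
\end{theorem}

\begin{corollary}
\label{explicit}
Let $\M\in S_1$, let $\Mt$ satisfy \eqref{est} with $S=S_1$, and let $\btheta$ and $\widetilde{\btheta}$ be balanced. Then
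\[
\EX\big\|\widetilde{\btheta}-\btheta\big\|_2^2\leq\frac{16N^3(\alpha^N+1)\log(2+2\alpha I)}{\beta^{2(N-1)}I^{N-2}}.
\]
\end{corollary}

Nothing is lost in the dependence on $N$, $\alpha$ and $\beta$. Indeed, $\log(2+2\alpha I)\leq4(\alpha^N+1)\log I$ and $(\alpha^N+1)^2\leq(\alpha^N+1)^4/(\beta^N+1)^2$, so the corollary implies the explicit bound of \cite[Corollary 2]{LPLLD}, without its size conditions.

\begin{proof}[Proof of Theorem \ref{rounding}]
For $\T\in G$, define
\[
Y(\T)\coloneqq\frac{\LL(\T)-\LL(\M)}{2}+\frac{\|\T-\M\|_F^2}{8(a+1)}.
\]
Lemma \ref{moment} below states that $\EX e^{Y(\T)}\leq1$.

Let $\M^+\in G$ be a rounding of $\Mt$ as in \eqref{up}. Passing from $\Mt$ to $\M^+$ decreases none of the terms $(x_{\bi}+1)\log(t_{\bi}+1)$, and it increases $\sum_{\bi}t_{\bi}$ by at most one. Also $\|\M^+-\Mt\|_F\leq1$. Therefore
\[
\LL(\M^+)\geq\LL(\Mt)-1\geq\LL(\M)-1
\qquad\text{and}\qquad
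\|\Mt-\M\|_F^2\leq2\|\M^+-\M\|_F^2+2.
\]
Together these give
\[
\exp\Bigg(\frac{\|\Mt-\M\|_F^2}{16(a+1)}\Bigg)
\leq\exp\Big(Y(\M^+)+\frac12+\frac18\Big)
\leq2\sum_{\T\in G}e^{Y(\T)},
\]
since $e^{5/8}<2$. Taking expectations proves \eqref{expbound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Let $a=\alpha^N$ and $K=\lceil N(\alpha I)^N\rceil$. Let $G$ be the set of outer products of $N$ vectors with entries in $\{\alpha/K,2\alpha/K,\dots,\alpha\}$, so that $|G|\leq K^{NI}$.

Given $\T\in S_1$, choose factors in $[\beta,\alpha]^I$ and round each of their entries up to a multiple of $\alpha/K$. Rounding one factor at a time raises each entry of the tensor by at most $\alpha^N/K$ per step. The total increase is at most $N\alpha^N/K\leq I^{-N}$, so \eqref{up} holds.

Since $2N\leq2^N$, we have $2K\leq2+2N(\alpha I)^N\leq(2+2\alpha I)^N$. Theorem \ref{rounding} now gives
\[
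\EX\|\Mt-\M\|_F^2\leq16(\alpha^N+1)NI\log(2K)\leq16(\alpha^N+1)N^2I\log(2+2\alpha I).
\]
By Lemma \ref{factor} below, $\|\widetilde{\btheta}-\btheta\|_2^2\leq N(\beta^2I)^{1-N}\|\Mt-\M\|_F^2$, and the result follows.
\end{proof}

For larger ranks the factors may be unbounded, so we round the entries of the tensor instead. To count the outcomes we use Warren's theorem \cite[Theorem 3]{Warren}: \emph{if $\ell\geq d$, then $\ell$ real polynomials of degree at most $N$ in $d$ variables attain at most $(4eN\ell/d)^d$ sign vectors in $\{-1,1\}^{\ell}$.} By listing each polynomial $d$ times, we see that any $q\geq1$ such polynomials attain at most $(4eNq)^d$ sign vectors in $\{-1,1\}^q$.

\begin{proof}[Proof of Theorem \ref{rankR}]
Let $a=\tilde\alpha$ and $K=\lceil aI^N\rceil\leq(a+1)I^N$. For $\T\in S_R$, obtain $\T^+$ by rounding each entry up to a multiple of $a/K$. The set $G$ of all such roundings is finite, has entries in $[0,a]$ and satisfies \eqref{up}.

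Consider the $q=KI^N$ quantities $t_{\bi}-ka/K$ with $0\leq k<K$. They are polynomials of degree $N$ in the $d=NIR$ factor entries of $\T$, and $\T^+$ is determined by which of them are positive. For each element of $G$, choose one point of $\mathbb{R}^d$ that produces it. Subtract from every polynomial an $\varepsilon>0$ smaller than all the positive values taken at these finitely many points. The chosen points then have distinct sign vectors in $\{-1,1\}^q$, so
\[
2|G|\leq2\big(4eNKI^N\big)^{NIR}\leq e^H.
\]
Theorem \ref{rounding} gives the bound in expectation. Markov's inequality applied to \eqref{expbound} gives the bound in probability.
\end{proof}

\section{Required Lemmas}
\label{lemmas}

Subsection \ref{statements} states the two lemmas used above, and Subsection \ref{proofs} proves them.

\subsection{MSE Lemmas}
\label{statements}

The first lemma adapts the classical formula for the Hellinger affinity of two Poisson laws to the shifted objective.

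\begin{lemma}
\label{moment}
If $\M$ and a fixed tensor $\T$ have entries in $[0,a]$, then
\[
\EX\exp\left(\frac{\LL(\T)-\LL(\M)}{2}\right)\leq\exp\left(-\frac{\|\T-\M\|_F^2}{8(a+1)}\right).
\]
\end{lemma}

The second has the same conclusion as \cite[Lemma 1]{LPLLD}. It does not assume that the factor entries remain at least $\beta$ after balancing, which can fail for tensors in $S_1$.

\begin{lemma}
\label{factor}
For $\M,\Mt\in S_1$ and every $n$, the positive balanced factors satisfy
\[
(\beta^2I)^{N-1}\big\|\widetilde{\bu}^{(n)}-\bu^{(n)}\big\|_2^2\leq\big\|\Mt-\M\big\|_F^2.
\]
\end{lemma}

\subsection{Proof of Lemmas}
\label{proofs}

\begin{proof}[Proof of Lemma \ref{moment}]
By independence, both sides are products over the entries, so it suffices to treat one count $x\sim\mathrm{Poisson}(m)$ and one value $t$. Put $z=\sqrt{(t+1)/(m+1)}$. The Poisson generating function and the inequality $z\leq e^{z-1}$ give $\EX z^{x+1}=ze^{m(z-1)}\leq e^{(m+1)(z-1)}$. The contribution of this entry to the left side is therefore
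\[
e^{-(t-m)/2}\,\EX z^{x+1}
\leq\exp\left(-\frac12\Big(\sqrt{t+1}-\sqrt{m+1}\Big)^2\right)
\leq\exp\left(-\frac{(t-m)^2}{8(a+1)}\right),
\]
where the last step uses $\sqrt{t+1}+\sqrt{m+1}\leq2\sqrt{a+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{factor}]
Let $\rho$ and $\tilde\rho$ be the common factor norms of $\M$ and $\Mt$. Since $\rho^N=\|\M\|_F\geq\beta^NI^{N/2}$, we have $\rho\geq\beta\sqrt I$, and likewise for $\tilde\rho$. In particular, $|\rho^N-\tilde\rho^N|\geq(\beta\sqrt I)^{N-1}|\rho-\tilde\rho|$. The cosines $c_k\coloneqq\langle\bu^{(k)},\widetilde{\bu}^{(k)}\rangle/(\rho\tilde\rho)$ lie in $[0,1]$, so $c_1\cdots c_N\leq c_n$. Hence
\begin{align*}
\|\Mt-\M\|_F^2
&=(\rho^N-\tilde\rho^N)^2+2(\rho\tilde\rho)^N(1-c_1\cdots c_N)\\
&\geq(\beta^2I)^{N-1}\big[(\rho-\tilde\rho)^2+2\rho\tilde\rho(1-c_n)\big]
=(\beta^2I)^{N-1}\big\|\widetilde{\bu}^{(n)}-\bu^{(n)}\big\|_2^2.\qedhere
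\end{align*}
\end{proof}

\section{Conclusions and Future Work}
\label{conclusion}

The near-efficiency of rank-one shifted-Poisson regression follows from the Poisson generating function, an upward rounding and elementary linear algebra. The search space enters the tensor error bound only through the number of its roundings. For this reason the argument extends to larger ranks and is unaffected by degenerate CP decompositions.

The remaining logarithm is the cost of using a single uniform grid, and we do not claim that it is necessary. The analysis also takes an estimator satisfying \eqref{est} as given and does not address its computation. Finally, factor estimation for $R>1$ would follow from Theorem \ref{rankR} on any class of decompositions that admits an analogue of Lemma \ref{factor}. Identifying such classes, and comparing the resulting error with the CRLB, is a natural next step.

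\end{document}
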